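\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathbb D}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}

\title{Memoryless Feedback Bridges over Averaged Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An ensemble of linear stochastic systems shares one input and one noise, and its average is to be steered between two distributions with finite second moments. The minimum-energy input depends on the past of the noise. We ask what a controller can do if it reads only the time and the present average, and stores nothing. Under averaged controllability, we prove that such a feedback reaches every absolutely continuous target exactly, with almost surely finite energy. No adapted input of almost surely finite energy reaches any other target. For the expected energy there is a dichotomy. From a deterministic initial state, memoryless feedback reaches every finite-entropy target with finite expected energy if and only if the averaged Markov parameters satisfy an algebraic matching condition. When the condition fails, every density has arbitrarily small continuous modulations that no memoryless feedback of finite expected energy reaches.
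\end{abstract}

\maketitle

\section{Introduction}

This paper is about the information needed to steer the average of an ensemble to a prescribed distribution. Consider
\begin{equation}\label{ens}
dX(t,\theta)=A(\theta)X(t,\theta)\,dt+B(\theta)\big(u(t)\,dt+\sqrt\epsilon\,dW(t)\big),\qquad X(0,\theta)=x_0\sim\mu_0,
\end{equation}
for $t\in[0,T]$ and $\theta\in[0,1]$. The matrices $A(\theta)\in\R^{d\times d}$ and $B(\theta)\in\R^{d\times m}$ are bounded and measurable in $\theta$, the intensity $\epsilon$ is positive, and $W$ is a Brownian motion independent of $x_0$. The average $x(t)=\int_0^1X(t,\theta)\,d\theta$ satisfies
\begin{equation}\label{avg}
x(t)=M(t)x_0+\int_0^t\Phi(t-r)\,dY(r),\qquad dY=u\,dt+\sqrt\epsilon\,dW,
\end{equation}
where
\[
M(t)=\int_0^1e^{A(\theta)t}d\theta,\qquad \Phi(t)=\sum_{j\ge0}m_j\frac{t^j}{j!},\qquad m_j=\int_0^1A(\theta)^jB(\theta)\,d\theta .
\]
We write $\bar B=m_0$. \emph{Throughout, $\mu_0$ and the target $\mu_f$ have finite second moments, and the ensemble is averaged controllable} \cite{Z}:
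\begin{equation}\label{ctrl}
\operatorname{rank}\,[m_0,m_1,m_2,\dots]=d .
\end{equation}
Equivalently, $G_t=\int_0^t\Phi\Phi^\top dr$ is invertible for every $t>0$.

Adu and Chen \cite{AC}, continuing \cite{AC23}, study
\[
\textbf{Problem 1:}\qquad \min_{u\text{ adapted}}\ J=\E\int_0^T\tfrac12|u|^2dt\quad\text{subject to}\quad x(T)\sim\mu_f .
\]
This is a Schr\"odinger bridge problem with a non-Markov reference process. It has finite value exactly when $\mu_f$ has \emph{finite entropy}, that is, a density $\rho_f$ with $\int\rho_f\log\rho_f<\infty$. For a single linear system the solution is a state feedback \cite{CGP}. For an ensemble, Adu and Chen find a feedforward control that depends on $x_0$ and on the past of the noise. They conclude that inputs of this kind are required to transport a distribution over an ensemble.

Noise, however, is seldom measured. This leads to
\[
\textbf{Problem 2:}\qquad\text{find a Borel function $k$ such that } u(t)=k(t,x(t))\text{ gives } x(T)\sim\mu_f .
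\]
Such a controller has no internal state and no random seed. The problem is not convex. It also has no closed Fokker--Planck equation, since the motion of the average depends on a hidden state that is in general infinite-dimensional.

We prove three results.
\begin{enumerate}
\item \emph{Memory is not needed for steering.} Problem 2 has a solution with $\int_0^T|u|^2dt<\infty$ almost surely if and only if $\mu_f$ has a density. This is also the condition for arbitrary adapted inputs (Theorem~\ref{general}).
\item \emph{An algebraic condition decides whether memory is needed for finite expected energy.} The condition is that, for some matrix $\hat A$,
\begin{equation}\label{match}
\ran(m_{j+1}-\hat Am_j)\subset\ran\bar B\qquad\text{for all }j\ge0 .
\end{equation}
For deterministic $x_0$, Problem 2 is solvable with $J<\infty$ for every finite-entropy target if and only if \eqref{match} holds. Necessity holds for every $\mu_0$. Sufficiency holds for every $\mu_0$ that satisfies a companion condition, which is automatic when $\bar B$ has rank $d$ (Theorems~\ref{matched} and~\ref{dich}).
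\item \emph{A cheapest memoryless feedback exists} whenever Problem 2 is solvable with $J<\infty$. Under a rank condition satisfied by both examples of \cite{AC}, it costs strictly more than the Schr\"odinger bridge, unless the target is a translate of the uncontrolled terminal law (Theorem~\ref{opt}).
\end{enumerate}
The proofs use only \eqref{avg}, \eqref{ctrl} and the fact that $M$ and $\Phi$ are entire. Taking $M=Ce^{At}$ and $\Phi=Ce^{At}B$, they therefore also apply to steering the output law of any output-controllable system $(A,B,C)$, with noise in the input channel, by time-varying static output feedback.

Output feedback for Gaussian steering is treated in \cite{CGPout}, where a Kalman filter supplies the memory. Recent work considers mean-field bridges with partial state information \cite{EH} and feedback shared among uncertain models with an averaged cost \cite{BI}. The power of time-varying memoryless output feedback is the subject of Brockett's stabilization problem \cite{Br}. We know of no earlier result on exact steering to general laws by such feedback.

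Several of our tools are borrowed. Lemma~\ref{closure} adapts the weak compactness of Markov controls \cite{Bo} to degenerate Volterra systems. Section~\ref{sec:matched} inverts Gy\"ongy's Markovian projection \cite{Gy} through a conditional McKean--Vlasov equation, in the spirit of \cite{BJT,LSZ}. Section~\ref{sec:local} uses the state to carry information, an idea that goes back to Witsenhausen \cite{Wi}. The obstruction in Section~\ref{sec:energy} is a form of velocity averaging \cite{GLPS}.

Section~\ref{sec:limits} defines closed loops and studies their limits. Section~\ref{sec:matched} treats the case closest to a single Markov system. Section~\ref{sec:local} builds two local operations, which Section~\ref{sec:general} combines to solve the general case. Section~\ref{sec:energy} concerns expected energy. Examples and open questions follow.

\section{Memoryless Feedback and Its Weak Limits}\label{sec:limits}

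Dividing $x$ and $u$ by $\sqrt\epsilon$, we assume $\epsilon=1$. We work on the canonical space of $(x_0,Y)$, with filtration $\F_t$. Integration by parts shows that $x(\cdot)$ is a continuous function on this space. Let $\bR$ be the product of $\mu_0$ and Wiener measure. We write $\KL$ for relative entropy and $\|\cdot\|$ for the total variation norm, normalized as the $L^1$ norm of densities. We use three standard facts.

\smallskip
\noindent\textbf{(F1)} \cite[Ch.~7]{LS}, \cite{Fo}. If $u$ is adapted and $\int_0^T|u|^2dt<\infty$ a.s., the law $\bP$ of $(x_0,Y)$ satisfies $\bP\ll\bR$ and $\KL(\bP\|\bR)\le J$. Conversely, under any $\bP\ll\bR$ with initial law $\mu_0$, the process $Y$ has an $\F_t$-adapted, a.s.\ square-integrable drift, and $\KL(\bP\|\bR)=J$ for this drift. Two such laws with the same drift functional coincide.

\smallskip
\noindent\textbf{(F2)} By (F1) and Pinsker's inequality, switching the drift off on $[t_0,t_1]$ changes the law on $\F_{t_1}$ by at most $(\E\int_{t_0}^{t_1}|u|^2dt)^{1/2}$. Adding a deterministic drift $\upsilon$ to a Brownian motion changes its law by at most $\|\upsilon\|_{L^2}$.

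\smallskip
\noindent\textbf{(F3)} \cite{RT,Nu}. Let $q(x,\cdot)$ be the density of $N(Lx,G)$, where $L$ is a matrix and $G>0$. If $\mu_f$ has a density, there are Borel functions $\phi_0>0$ and $\phi_f\ge0$ such that $\phi_0(x)\phi_f(y)q(x,y)\mu_0(dx)dy$ has marginals $\mu_0,\mu_f$. If $\mu_f$ has finite entropy, this coupling is the unique minimizer of the relative entropy to $q(x,y)\mu_0(dx)dy$ among couplings, and the minimum is finite.

\smallskip
A Borel feedback $k$ is \emph{admissible} if there is a law $\bP^k$ under which $x_0\sim\mu_0$, the integral $\int_0^T|k(t,x(t))|^2dt$ is a.s.\ finite, and $Y-\int_0^\cdot k(t,x(t))\,dt$ is an $\F_t$-Brownian motion. By (F1), this \emph{closed loop} is unique. Its expected energy is denoted by $J(k)$.

Let $[k]_N$ denote the radial projection of $k$ onto the ball of radius $N$. In the next lemma, $x^n$ is given by \eqref{avg} with $\Phi_n$ in place of $\Phi$.

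\begin{lemma}\label{closure}
Let $\Phi_n\to\Phi$ in $C^1[0,T]$, where all the kernels have invertible Gramians for $t>0$. Under $\bP_n$, let $x_0\sim\mu_0$ and let $Y$ have drift $k_n(t,x^n(t))+r_n(t)$, where
\[
\sup_n\E_n\int_0^T(|k_n|^2+|r_n|^2)\,dt<\infty,\qquad \E_n\int_0^T|r_n|\,dt\to0 .
\]
Suppose that $[k_n]_N\to\bar k_N$ weak-$*$ in $L^\infty(dt\,dx)$ for $N=1,2,4,\dots$. Put $k=\lim_N\bar k_N$ where the limit exists, and $k=0$ elsewhere. Then $k$ is admissible, $\bP_n\to\bP^k$ weakly, and $J(k)\le\liminf_n\frac12\E_n\int_0^T|k_n|^2dt$.
\end{lemma}

The weak-$*$ hypothesis always holds along a subsequence.

\begin{proof}
The entropies $\KL(\bP_n\|\bR)$ are bounded. Hence the sequence is tight and every limit point satisfies $\bP\ll\bR$. Pass to a subsequence converging to $\bP$.

Let $\Xi$ be bounded, continuous and $\F_{t_0}$-measurable. Let $\lambda^n_t$ be the density of $\E_n[\Xi;\,x^n(t)\in\cdot\,]$, and define $\lambda_t$ likewise under $\bP$. We claim that
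\begin{equation}\label{strong}
\int_{t_0}^T\|\lambda_t^n-\lambda_t\|\,dt\to0 .
\end{equation}
For $t\ge t_0+h$, define $\lambda^{n,h}_t$ by switching the drift off on $[t-h,t]$. By (F2), $\int\|\lambda_t^n-\lambda_t^{n,h}\|dt=O(\sqrt h)$ uniformly in $n$. The function $\lambda_t^{n,h}$ is the expectation of $\Xi$ times a Gaussian density. The covariance of this density tends to $G_h>0$, and its mean is a continuous path functional that converges uniformly on compact sets. Thus $\lambda_t^{n,h}$ converges in $L^1$ for fixed $h$. It follows that $\lambda^n$ is Cauchy in $L^1(dt\,dx)$. Weak convergence identifies its limit, proving \eqref{strong}.

We have $\E_n\int|k_n-[k_n]_N|\,dt\le C/N$. By \eqref{strong} with $\Xi=1$ and weak lower semicontinuity,
\[
\E_\bP\int|\bar k_N-\bar k_{2N}|\,dt\le\frac CN,\qquad \E_\bP\int|\bar k_N|^2dt\le\liminf_n\E_n\int|k_n|^2dt .
\]
So $\bar k_N(t,x(t))\to k(t,x(t))$ almost everywhere and in $L^1(\bP\otimes dt)$, and the energy bound follows. Using \eqref{strong}, let $n\to\infty$ and then $N\to\infty$ in
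\[
\E_n\Big[\Xi\Big(Y(t_1)-Y(t_0)-\int_{t_0}^{t_1}[k_n]_N\,dt\Big)\Big]=O(1/N)+o(1).
\]
The increments of $Y$ are bounded in $L^2$, so this shows that $Y-\int k\,dt$ is a $\bP$-martingale. Its quadratic variation is $tI$ because $\bP\ll\bR$. Hence $\bP=\bP^k$. By uniqueness, the whole sequence converges.
\end{proof}

\section{Ensembles with Matched Memory}\label{sec:matched}

Condition \eqref{match} says that the columns of $\Phi'-\hat A\Phi$ lie in $\ran\bar B$. Its companion for the initial state is
\begin{equation}\label{match0}
\big(M'(t)-\hat AM(t)\big)(a-a')\in\ran\bar B\qquad\text{for all $t$ and all }a,a'\in\supp\mu_0 .
\end{equation}
Condition \eqref{match0} is empty for deterministic $x_0$. Both conditions hold if $\bar B$ has rank $d$.

\begin{theorem}\label{matched}
Assume \eqref{match} and \eqref{match0}. If $\mu_f$ has a density, Problem 2 has an admissible solution $k$. If $\mu_f$ has finite entropy, $k$ can be chosen with $J(k)<\infty$.
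\end{theorem}

The controller cannot cancel the memory term, which it does not see. We show that it suffices to cancel its conditional mean given $x(t)$.

\begin{proof}
\emph{Step 1: a Markov model.} Subtracting $M(t)a$ from $x(t)$, for some $a\in\supp\mu_0$, we may assume $0\in\supp\mu_0$. Differentiating \eqref{avg} gives
\begin{equation}\label{markov}
dx=\hat Ax\,dt+\bar B\,dV,\qquad V=Y+\int_0^\cdot\zeta\,dt,
\end{equation}
where, with $\bar B^+$ the pseudoinverse,
\[
\zeta(t)=\bar B^+\Big((M'-\hat AM)(t)x_0+\int_0^t(\Phi'-\hat A\Phi)(t-r)\,dY(r)\Big).
\]
After integration by parts, the relation between $Y$ and $V$ is a Volterra equation of the second kind. It is causally invertible, and
\begin{equation}\label{growth}
|\zeta(t)|\le C\Big(|x_0|+|V(t)|+\int_0^t|V|\,dr\Big).
\end{equation}
The law $\hat\bR$ under which $V$ is a Brownian motion independent of $x_0\sim\mu_0$ satisfies $\hat\bR\ll\bR$ by (F1). By \eqref{match} and induction, every $\ran m_j$ lies in the reachable space of $(\hat A,\bar B)$. This pair is therefore controllable.

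Apply (F3) to \eqref{markov}. We obtain $\bP^*=\phi_0(x(0))\phi_f(x(T))\hat\bR$ with the required marginals. Let $\varphi(t,x)=\E_{\hat\bR}[\phi_f(x(T))\mid x(t)=x]$. This is finite at some point when $t=0$. By Gaussian domination it is finite, positive and smooth for $0<t<T$. Under $\bP^*$ the process $x$ is Markov, and
\[
W^*=V-\int_0^\cdot b(t,x(t))\,dt,\qquad b=\bar B^\top\nabla\log\varphi,
\]
is a Brownian motion.

Since $\bP^*$ is a mixture of Gaussian bridges, $\sup_t\E^*|x(t)|^2<\infty$. Differentiating the Gaussian kernel expresses $b(t,x(t))$ as the conditional mean of a linear function of $(x(t),x(T))$, with coefficients bounded for $t\le T'<T$. Hence
\begin{equation}\label{benergy}
\E^*\int_0^{T'}|b|^2dt<\infty\qquad(T'<T).
\end{equation}
If $\mu_f$ has finite entropy, (F1) and (F3) give \eqref{benergy} for $T'=T$ as well.

\emph{Step 2: bounded memory.} Put $\zeta_n=[\zeta]_n$. For Borel $g$ with $|g|\le n$, let $\bQ^g$ be the Girsanov transform of $\bP^*$ under which $W^*$ has drift $\zeta_n(t)-g(t,x(t))$. We find $g$ such that
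\begin{equation}\label{fix}
g(t,x(t))=\E_{\bQ^g}[\zeta_n(t)\mid x(t)] .
\end{equation}

Let two laws $\bQ,\bQ'$ have densities $p,p'$ on $\F_t$, and put $h_t^2=\int(\sqrt p-\sqrt{p'})^2$. Let $g,g'$ be the corresponding conditional means of $\zeta_n(t)$ given $x(t)$. Then
\[
\E_\bQ|g-g'|^2=\int(\zeta_n-g')\cdot(g-g')\,(p-p')\le4nh_t\big(\E_\bQ|g-g'|^2\big)^{1/2}+4n^2h_t^2 ,
\]
where we used $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+|\sqrt p-\sqrt{p'}|^2$. Thus $\E_\bQ|g-g'|^2\le25n^2h_t^2$.

Iterate the right side of \eqref{fix} from $g_0=0$, and put $e_j(t)=\E_{\bQ^{g_j}}\int_0^t|g_{j+1}-g_j|^2dr$. The quantity $h_t^2$ is symmetric and is bounded by relative entropy. For the pair $\bQ^{g_j},\bQ^{g_{j+1}}$ it is therefore at most $e_j(t)/2$. So $e_{j+1}(t)\le13n^2\int_0^te_j\,dr$, and $\sum_je_j(T)^{1/2}<\infty$. The densities $d\bP^*/d\bQ^{g_j}$ are bounded in $L^2(\bQ^{g_j})$. Hence $g_j$ converges in $L^1(\bP^*\otimes dt)$ to some $g$, and $\bQ^{g_j}\to\bQ^g$ in total variation. The limit satisfies \eqref{fix}. Denote it by $g^{(n)}$, and its law by $\bQ_n$.

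\emph{Step 3: the marginals do not change.} For bounded $\phi$ and $t'\le T$, let $w(t,x)=\E^*[\phi(x(t'))\mid x(t)=x]$. This function is smooth for $0<t<t'$. The bounded $\bP^*$-martingale $w(t,x(t))$ has differential $z(t,x(t))\cdot dW^*$, where $z=\bar B^\top\nabla w$. The integral $\int_0^{t'}|z|^2dt$ has all moments under $\bP^*$, so it has finite mean under $\bQ_n$. By \eqref{fix},
\[
\E_{\bQ_n}\phi(x(t'))-\E^*\phi(x(t'))=\E_{\bQ_n}\int_0^{t'}z(t,x(t))\cdot(\zeta_n-g^{(n)})\,dt=0 .
\]

\emph{Step 4: removing the truncation.} Under $\bQ_n$, the component of $V$ in $\ker\bar B$ has no drift. The other component is determined by $x$ through \eqref{markov}. Step 3 and \eqref{growth} therefore give $\sup_{n,t}\E_{\bQ_n}|\zeta(t)|^2<\infty$. The same bound holds for $g^{(n)}$ by Jensen's inequality. In particular $\KL(\bQ_n\|\bP^*)$ is bounded. A subsequence converges weakly to a law $\bQ\ll\bP^*\ll\bR$, under which $x(T)\sim\mu_f$.

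The drift of $Y$ under $\bQ_n$ is $k_n+r_n$, with $k_n=b-g^{(n)}$ and $r_n=\zeta_n-\zeta$. Here $\E_{\bQ_n}|r_n|\le C/n$. By Step 3 and \eqref{benergy}, Lemma~\ref{closure} applies along one further subsequence on every $[0,T']$. So the drift of $Y$ under $\bQ$ has the form $k(t,x(t))$ on $[0,T)$. It is a.s.\ square integrable on $[0,T]$ by (F1). For a finite-entropy target the lemma applies with $T'=T$ and gives $J(k)<\infty$.
\end{proof}

\section{Local Feedback Operations}\label{sec:local}

Theorem~\ref{matched} covers $d=1$, $\bar B\ne0$. All other ensembles fall into two cases.
\begin{itemize}
\item[] \emph{Case I:} $d\ge2$ and $\bar B\neq0$. Choose $v\in\R^m$ and linear coordinates with $\bar Bv=e_1$. Write $x=(x_1,\hat x)$.
\item[] \emph{Case II:} $\bar B=0$. Write $\hat x=x$.
\end{itemize}

Call a feedback \emph{simple} if it is bounded, uniformly Lipschitz in $x$, and zero after some time $t_*<T$. Picard iteration gives a pathwise unique closed loop. We realize all these loops with the same $(x_0,W)$. By (F1), $x(t)$ has a density for every $t>0$.

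An \emph{extension} of a simple $k$ is a simple $k'$ that agrees with $k$ up to time $t_*$. We may take $t_*$ as close to $T$ as we wish. Let $\mathsf d(k,k')$ be the probability that the two closed loops have different inputs. If $k'$ vanishes along the trajectory of $k$ after $t_*$, then the inputs agree, by uniqueness.

In the next two propositions, $k$ is simple with trajectory $x$ and terminal law $\nu$, and $\varepsilon>0$ is arbitrary.

\begin{proposition}[Sweep]\label{sweep}
In Case I, let $F(x)=x+\iota(x)e_1$, where $\iota\in C_c^\infty(\R^d)$ and $\partial_1\iota>-1$. There is an extension $k'$ whose terminal law is within $\varepsilon$ of $F_\#\nu$, with $\mathsf d(k,k')\le\nu(\supp\iota)+\varepsilon$.
\end{proposition}

\begin{proposition}[Reset]\label{reset}
In either case, let $q=q(\hat x)$ be a step function on a grid, with values in $[0,1]$, and let $\beta$ be an absolutely continuous probability measure. There is an extension $k'$ whose terminal law is within $\varepsilon$ of
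\begin{equation}\label{resetlaw}
(1-q)\nu+\Big(\int q\,d\nu\Big)\beta ,
\end{equation}
with $\mathsf d(k,k')\le\int q\,d\nu+\varepsilon$.
\end{proposition}

Distances between laws are in total variation. Two elementary observations will be used.

\smallskip
\noindent\textbf{Smoothing.} Fix $t'\in(t_*,T)$. Then $x(T)=Z+N$, where $Z$ is known at time $t'$ and $N\sim N(0,G_{T-t'})$ is independent of the past. Let $(Z,\Delta_n)$ and $(Z,\Delta)$ be independent of $N$. If $Z+\Delta_n\to Z+\Delta$ in law, then $x(T)+\Delta_n\to x(T)+\Delta$ in total variation, by Scheff\'e's lemma.

\smallskip
\noindent\textbf{Chattering.} Let $\hat X$ have a density, and let $\Xi$ be any random vector. Let $p$ be a random mark in a finite set containing a symbol $\partial$, with $\mathbb P(p=a\mid\Xi,\hat X)=q_a(\hat X)$. There are maps $\pi_n$, constant on the cells of a grid and equal to $\partial$ outside a bounded set, such that $(\Xi,\hat X,\pi_n(\hat X))\to(\Xi,\hat X,p)$ in law. To construct them, subdivide each cell of a fine grid and distribute the marks according to the cell averages of the $q_a$. Then $1_{\{\pi_n=a\}}\to q_a$ weak-$*$ in $L^\infty$, which gives the assertion.

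\begin{proof}[Proof of Proposition~\ref{sweep}]
For $0\le\sigma\le1$, the map $F_\sigma(x)=x+\sigma\iota(x)e_1$ is a diffeomorphism. The function $w_\sigma=\iota\circ F_\sigma^{-1}$ is supported in $\supp\iota$. On $[t_1,t_1+h]$, with $t_1>t_*$, set
\[
k'(t,x)=h^{-1}w_{(t-t_1)/h}(x)\,v .
\]
This acts only if $x$ meets $\supp\iota$ during $[t_1,T]$. The probability of that event decreases to $\nu(\supp\iota)$ as $t_1\uparrow T$.

As $h\to0$, Gronwall's inequality shows that the new trajectory satisfies $x'(t_1+h\sigma)\to F_\sigma(x(t_1))$ pathwise. Consequently
\begin{equation}\label{impulse}
x'(T)\to x(T)+\Phi(T-t_1)v\,\iota(x(t_1)).
\end{equation}
By smoothing, the laws converge in total variation.

It remains to let $t_1\uparrow T$. Gaussian regression under $\bR$, given $x_0$, yields $x(t)=L(t)x(T)+\varrho(t)$. Here $L(t)\to I$, $\varrho(t)\to0$, and $x(T)$ has a conditional density given $(x_0,\varrho)$. The last property persists under $\bP^k\ll\bR$. For fixed $\varrho$, the maps
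\[
a\mapsto a+\Phi(T-t_1)v\,\iota\big(L(t_1)a+\varrho(t_1)\big)
\]
converge to the diffeomorphism $F$, uniformly together with their first derivatives. By change of variables, the images of any absolutely continuous law converge in total variation. Integrate over $(x_0,\varrho)$.
\end{proof}

For the reset, we divide the selected trajectories into groups and send group $i$ along a large multiple $\lambda i\,y^0(t)$ of a fixed curve. Its position then tells the controller which group it belongs to. The next lemma supplies the curve.

Write $y_\upsilon(t)=\int_0^t\Phi(t-r)\upsilon(r)\,dr$. For fixed $t_2<T$, put
\[
\mathcal L=\operatorname{span}\{(\Phi(r)c,\ \Phi(T-t_2+r)c):r\in\R,\ c\in\R^m\}\subset\R^d\times\R^d .
\]
For any open interval $I\subset(0,t_2)$, the pairs $(y_\upsilon(t_2),y_\upsilon(T))$ with $\upsilon\in C_c^\infty(I)$ fill $\mathcal L$. Indeed, a covector annihilating these pairs annihilates $\mathcal L$, by analyticity. By \eqref{ctrl}, $\mathcal L$ projects onto each factor. The kernels of the two projections have equal dimension, so they have a common complement. Thus there is an invertible matrix $\Lambda$ with
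\begin{equation}\label{graph}
(a,\Lambda a)\in\mathcal L\qquad(a\in\R^d).
\end{equation}

\begin{lemma}\label{carrier}
\textup{(a)} In Case I, for $0<t_1<t_2<T$ there is $\upsilon^0\in C_c^\infty(t_1,t_2)$ such that $y^0(t)=\Phi(t-t_1)v+y_{\upsilon^0}(t)$ has no zero on $[t_1,t_2]$, and
\begin{equation}\label{ends}
y^0(t_2)=e_1,\qquad y^0(T)=\Phi(T-t_2)v .
\end{equation}

\textup{(b)} In Case II, every interval $(t_*,T)$ contains times $\tau_0<\dots<\tau_{2d}$ for which $[\Phi(T-\tau_i)]_i$ has rank $d$, and for which there are $v_i\in\R^m$ with
\[
\sum_i\Phi(T-\tau_i)v_i=0,\qquad y^0(\tau_j):=\sum_{i<j}\Phi(\tau_j-\tau_i)v_i\ne0\quad(1\le j\le2d).
\]
\end{lemma}

\begin{proof}
(a) The pair in \eqref{ends} and the pair $(\Phi(t_2-t_1)v,\Phi(T-t_1)v)$ both lie in $\mathcal L$. So \eqref{ends} can be met. Since $y^0(t_1)=y^0(t_2)=e_1$, all zeros of $y^0$ and of its small perturbations lie in a fixed compact $K\subset(t_1,t_2)$.

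For $t\in K$, the map $\upsilon\mapsto y_\upsilon(t)$ is onto $\R^d$ even under the constraints $y_\upsilon(t_2)=y_\upsilon(T)=0$. To see this, prescribe $y_\upsilon(t)$ using $(t_1,t)$, and meet the constraints using $(t,t_2)$. By compactness, one finite-dimensional space $\mathcal U$ of such inputs works for all $t$ near $K$. The set of pairs $(t,\upsilon)$ with $y^0(t)+y_\upsilon(t)=0$ is then a manifold of dimension $\dim\mathcal U+1-d<\dim\mathcal U$. Its projection to $\mathcal U$ is null. Add to $\upsilon^0$ a small element outside this projection.

(b) Among the nonzero linear combinations of the rows of $\Phi$, let $f$ have the lowest order of vanishing at $0$. This order is positive, so $f'$ is not such a combination. Hence some translate of $f$ is not one either.

Fix $j$. Consider the $d$ components of $\sum_i\Phi(T-\tau_i)v_i$ together with $\ell_j=\sum_{i<j}f(\tau_j-\tau_i)v_i$, as linear forms in $(v_i)$. Their Gram determinant is analytic in $\tau\in\R^{2d+1}$. We check that it is not identically zero.

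If $j>d$, choose $\tau_j$ so that $f(\tau_j-\cdot)$ and the rows of $\Phi(T-\cdot)$ are independent. Then choose $\tau_0,\dots,\tau_d$ at which the evaluations of these $d+1$ functions are independent. If $j\le d$, choose $\tau_{d+1},\dots,\tau_{2d}$ so that the corresponding blocks $\Phi(T-\tau_i)$ have joint rank $d$, and arrange that $f(\tau_j-\tau_0)\ne0$.

Thus, for almost every $\tau$, the rank is $d$ and no $\ell_j$ vanishes identically on the kernel of $\sum_i\Phi(T-\tau_i)v_i$. A generic vector in that kernel has $\ell_j\ne0$ for all $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{reset}]
\emph{Step 1: an ideal reset.} Take $t_2\in(t_*,T)$ and put $X=x(t_2)$. In Case II, take $t_2=\tau_0$ from Lemma~\ref{carrier}(b). Using auxiliary randomness, select the trajectory with probability $q(\hat X)$, and draw an independent $\xi\sim\beta$. For an unselected trajectory put $\Delta=0$. For a selected one put
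\[
\Delta=\xi-(0,\hat X)-X_1\Phi(T-t_2)v\quad\text{(Case I)},\qquad \Delta=\xi-X\quad\text{(Case II)}.
\]
On selection, $x(T)+\Delta$ equals $\xi$ plus an error that is independent of $\xi$ and tends to zero as $t_2\uparrow T$. Also $q(\hat X)\to q(\hat x(T))$ a.s. Translation is continuous in $L^1$, so the law of $x(T)+\Delta$ tends to \eqref{resetlaw} in total variation.

Fix $t_2$ close to $T$. All new inputs below will end before a fixed time $t'<T$. By smoothing, it suffices to approximate $Z+\Delta$ in law, while acting with probability at most $\E q(\hat X)+o(1)$.

\emph{Step 2: Case I, removing the auxiliary randomness.} On selection, define $p$ by $\xi-(0,\hat X)=\Lambda(p-(0,\hat X))$. Round $p$ to a finite set $\mathcal A$ whose points have distinct projections $\hat p$. Give unselected trajectories the mark $\partial$, and apply chattering. We may then assume that
\begin{equation}\label{delta}
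\Delta=1_S(\hat X)\Big(\Lambda\big(\pi(\hat X)-(0,\hat X)\big)-X_1\Phi(T-t_2)v\Big).
\end{equation}
Here $S$ is a finite union of grid cells, $\pi:S\to\mathcal A$ is constant on cells, and $\mathbb P(\hat X\in S)$ is arbitrarily close to $\E q(\hat X)$. These data are now fixed.

Let $\delta>0$ be small. Subdivide $S$ into cubes $c_1,\dots,c_N$ of diameter at most $\delta$, with centers $\hat c_i$. Put $p_i=\pi(\hat c_i)$ and $a_i=p_i-(0,\hat c_i)$. Choose $\rho<\infty$, compact sets $c_i'\subset\operatorname{int}c_i$, and $t_1\in(t_*,t_2)$ so that the following event has probability at least $1-\delta$. The trajectory satisfies $\sup_t|x(t)|\le\rho$ and, on a fixed neighborhood of $[t_1,t_2]$, the path $\hat x$ either stays in one $c_i'$ (group $i$) or stays outside $\bar S$ (group $0$). This is possible because $x$ is continuous and $\hat X$ has a density. We argue on this event.

Take $\upsilon^0,y^0$ from Lemma~\ref{carrier}(a). By \eqref{graph}, choose $\upsilon_i\in C_c^\infty(t_1,t_2)$ with $y_{\upsilon_i}(t_2)=a_i$ and $y_{\upsilon_i}(T)=\Lambda a_i$. Put $\rho'=\rho+1+\max_i\|y_{\upsilon_i}\|_\infty$, and choose $\lambda$ with $\lambda\min_{[t_1,t_2]}|y^0|>2\rho'+2$.

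\emph{Step 3: Case I, the feedback.} There are three phases.

On $[t_1-h,t_1]$, let $k'=h^{-1}\lambda\sum_ii\,\chi_i(\hat x)v$, where $\chi_i$ is smooth, supported in $c_i$, and equal to one near $c_i'$. Since $\Phi(0)v=e_1$, this moves $\hat x$ by only $O(h)$ during the phase. For small $h$, group $i$ therefore receives exactly the input $h^{-1}\lambda iv$.

On $(t_1,t_2)$, let $k'$ equal $\lambda i\upsilon^0(t)+\upsilon_i(t)$ on the ball of radius $\rho'$ about $\lambda iy^0(t)$, for $1\le i\le N$. Cut it off smoothly within distance one of these balls. The enlarged balls are disjoint and avoid group $0$. By pathwise uniqueness, group $i$ follows
\[
x(t)+\lambda iy^0(t)+y_{\upsilon_i}(t)+O(h),
\]
which stays in its ball for small $h$. At time $t_2$ its first coordinate is $X_1+\lambda i+p_{i,1}+O(h)$, and its other coordinates are within $2\delta$ of $\hat p_i$.

At time $t_2$, apply the sweep of \eqref{impulse}. Choose $\iota$ supported in the disjoint tubes $|\hat x-\hat p|\le3\delta$, $p\in\mathcal A$. Require that $\iota(x)=(1-\delta')(p_1-x_1)$ when $|\hat x-\hat p|\le2\delta$ and $|x_1-p_1|\le\rho+\lambda N+1$. Such a function exists with $\partial_1\iota>-1$ for every $\delta'\in(0,1)$.

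Take $\delta'$, $h$ and the duration of the sweep sufficiently small. By \eqref{ends} and \eqref{impulse}, the terminal state of group $i\ge1$ is shifted by
\[
\lambda i\,\Phi(T-t_2)v+\Lambda a_i-(X_1+\lambda i)\Phi(T-t_2)v+O(\delta)=\Delta+O(\delta).
\]
Group $0$ is affected only if it meets one of the tubes during the sweep. The set $\mathcal A$ does not depend on $\delta$, and $d\ge2$, so this has probability tending to zero with $\delta$. Letting $\delta\to0$ proves Case I.

\emph{Step 4: Case II.} Rounding and chattering reduce $\Delta$ to constants $b_i$ on finitely many cubes $\{X\in c_i\}$, and to zero elsewhere. Choose $w_{ij}$ with $\sum_j\Phi(T-\tau_j)w_{ij}=b_i$. We give group $i$ the input $h^{-1}(\lambda iv_j+w_{ij})$ on $[\tau_j,\tau_j+h]$.

Because $\Phi(0)=0$, each pulse displaces the output by only $O(h)$ while it lasts. The first pulse can therefore be assigned by cutoffs on the cubes, as in Step 3. During pulse $j\ge1$, on the event $\sup|x|\le\rho$ and for small $h$, group $i$ is within a distance of $\lambda iy^0(\tau_j)$ that does not depend on $\lambda$. For large $\lambda$, the groups, including group $0$, lie in disjoint balls. The pulse is assigned by cutoffs on these balls.

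Outside an event of arbitrarily small probability, group $0$ receives no input and the terminal state of group $i$ is shifted by $b_i+O(h)$. This completes the proof.
\end{proof}

\section{General Case}\label{sec:general}

\begin{theorem}\label{general}
Assume \eqref{ctrl}, and let $\mu_0,\mu_f$ have finite second moments. The following are equivalent.
\begin{enumerate}
\item Some adapted input with $\int_0^T|u|^2dt<\infty$ a.s.\ gives $x(T)\sim\mu_f$.
\item The target $\mu_f$ has a density.
\item Some admissible memoryless feedback gives $x(T)\sim\mu_f$.
\end{enumerate}
In Cases I and II, the feedback can be chosen bounded and Lipschitz in $x$ on every $[0,T']$ with $T'<T$, with a pathwise unique closed loop whose input is a.s.\ bounded on $[0,T]$.
\end{theorem}

The bound on the input is random, and the expected energy may be infinite. Section~\ref{sec:energy} shows that this cannot be avoided.

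\begin{proof}
Clearly (3) implies (1). Under $\bR$, the variable $x(T)$ has a density, so (F1) shows that (1) implies (2). Assume (2). By Theorem~\ref{matched}, only Cases I and II remain.

\emph{Claim.} Let a simple $k$ have terminal law $\nu$ with $\|\nu-\mu_f\|<\eta^2\le1$. Then $k$ has extensions $k'$ with $\mathsf d(k,k')\le6\eta$ whose terminal laws are arbitrarily close to $\mu_f$.

Sweeps and resets are Markov kernels, so they do not increase errors in total variation. We may therefore design them for probability densities $f,g$ that are arbitrarily close to $\nu,\mu_f$. Take $f,g$ constant on the cells of a grid, positive on a common box and zero outside it, with $\|f-g\|<\eta^2$.

In Case II, put $q=(1-g/f)_+$ on the box and $q=0$ outside. Then $(1-q)f\le g$ and $\int qf\le\eta^2$. Reset with $\beta$ proportional to $g-(1-q)f$. The result is $g$. If this difference vanishes, nothing needs to be done.

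In Case I, a reset can select only whole lines parallel to $e_1$. We first spread the excess along these lines, by Riesz's rising-sun construction. Consider one line, meeting the box in $[a,b]$, and put
\[
D(x_1)=\int_a^{x_1}\big((1+\eta)g-f\big).
\]
Call the line bad if $D(b)<0$. On a good line define
\[
\tilde D(x_1)=\min\Big\{D(b),\ \max_{[a,x_1]}D\Big\},\qquad \tilde f=(1+\eta)g-\tilde D' .
\]
The function $\tilde D$ is nondecreasing, equals $D$ at both endpoints, and is locally constant on $\{\tilde D\neq D\}$. Thus $\tilde f=(1+\eta)g$ on this set and $\tilde f=f$ almost everywhere off it. In particular $0<\tilde f\le(1+\eta)g$ and $\int_a^b\tilde f=\int_a^bf$. The increasing map carrying $f$ to $\tilde f$ is piecewise linear, and it is the identity where $\tilde D=D$. On bad lines, use the identity and put $\tilde f=f$.

Let $O$ be the union of the bad lines and the sets $\{\tilde D\ne D\}$. On each bad line and each component of $\{\tilde D\ne D\}$ we have $\int f\ge(1+\eta)\int g$. Hence $\eta\int_Og\le\|f-g\|<\eta^2$, and $\int_Of\le2\eta$.

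Mollify the displacement of the map just constructed with a symmetric kernel. The result satisfies the hypotheses of Proposition~\ref{sweep}. It differs from the original displacement only near finitely many hyperplanes. So a sweep approximates $\tilde f$ arbitrarily well, acting with probability at most $2\eta+o(1)$.

Now take $q=1$ on bad lines and $q=\eta/(1+\eta)$ on the others. Then $(1-q)\tilde f\le g$ and $\int q\tilde f\le3\eta$. A reset with $\beta$ proportional to $g-(1-q)\tilde f$ produces $g$. This proves the claim.

Start from $k=0$ and reset with $q=1$, $\beta=\mu_f$. Then apply the claim repeatedly. We obtain simple feedbacks $k_n$, with terminal laws $\nu_n$, and times $t_n\uparrow T$ such that
\[
k_{n+1}=k_n\text{ on }[0,t_n],\qquad\|\nu_n-\mu_f\|<4^{-n},\qquad\mathsf d(k_n,k_{n+1})\le6\cdot2^{-n}.
\]
Let $k=k_n$ on $[0,t_n]$. By the Borel--Cantelli lemma, almost surely the input of $k_n$ does not depend on $n$ for large $n$. This bounded input is the closed-loop input of $k$. Its terminal state equals that of $k_n$ for all large $n$, and therefore has law $\mu_f$.
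\end{proof}

\section{The Energy of Memoryless Steering}\label{sec:energy}

\begin{theorem}\label{dich}
Suppose that no matrix $\hat A$ satisfies \eqref{match}. For every $\mu_0$, every probability density $f_0$ and every $\delta>0$, there is a continuous function $\psi$ with $|\psi-1|\le\delta$ such that $\psi f_0$ is a probability density reached by no memoryless feedback with $J(k)<\infty$.

Consequently, for deterministic $x_0$, memoryless feedback reaches every finite-entropy target with finite expected energy if and only if \eqref{match} holds for some $\hat A$.
\end{theorem}

When \eqref{match} fails, the output has a hidden velocity outside $\ran\bar B$. Over a short time $s$, this velocity moves the output by order $s$, while an input of bounded energy moves it in those directions by at most order $s^{3/2}$. The output therefore crosses the fine structure of the feedback too quickly to respond to it. The precise statement is the following.

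\begin{proposition}\label{decay}
If \eqref{match} fails, there is a unit vector $w$ such that, for every $K<\infty$,
\[
\varrho_K(\omega):=\sup_{J(k)\le K}\big|\E_{\bP^k}e^{i\omega w\cdot x(T)}\big|\longrightarrow0\qquad(\omega\to\infty).
\]
\end{proposition}

\subsection{Scaling near the terminal time}

Let $V_j=\ran[m_0,\dots,m_j]$, with $V_j=0$ for $j<0$, and choose $j_*$ with $V_{j_*}=\R^d$. Let $\Pi_j$ be the orthogonal projection onto $E_j=V_j\ominus V_{j-1}$. Put $D_s=\sum_js^{j+1/2}\Pi_j$. Since $\Pi_jm_l=0$ for $l<j$,
\[
\Psi_s(\sigma):=\sqrt s\,D_s^{-1}\Phi(s\sigma)\longrightarrow\Psi_0(\sigma):=\sum_j\Pi_jm_j\frac{\sigma^j}{j!}\qquad(s\to0),
\]
locally uniformly with derivatives. The kernel $\Psi_0$ satisfies \eqref{ctrl}, because $\ran\Pi_jm_j=E_j$. The rescaled prediction made at time $T-s$ is
\[
z_s(\sigma)=D_s^{-1}\Big(M(T+s\sigma)x_0+\int_0^{T-s}\Phi(T+s\sigma-r)\,dY(r)\Big),\qquad-1\le\sigma\le0 .
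\]

Let $\mathcal R$ be the span of the columns of all derivatives of $\Phi$. Suppose that $\eta=\sum_ja_jt^j\in\mathcal R$, and that $l\ge0$ is an integer with $a_j\in V_{j+l}$ for all $j$. Then
\[
s^{l+1/2}D_s^{-1}\eta(s\sigma)\longrightarrow\eta^{[l]}(\sigma):=\sum_j\Pi_{j+l}a_j\sigma^j .
\]
Let $\mathcal P$ be the finite-dimensional span of these polynomials. We have $(\eta^{[l]})'=(\eta')^{[l+1]}$. So $\mathcal P$ is invariant under differentiation, and hence under translation of $\sigma$. Taking $\eta=\Phi^{(l)}c$ shows that $\mathcal P$ contains the span $\mathcal P_0$ of the columns of all derivatives of $\Psi_0$. Evaluation at any point maps $\mathcal P_0$ onto $\R^d$. Define
\[
\mathcal N=\{p\in\mathcal P:p(0)=0\},\qquad U=\operatorname{span}\{p(\sigma):p\in\mathcal N,\ \sigma\in\R\}.
\]

\begin{lemma}\label{algebra}
\textup{(a)} If $p\in\mathcal P$, and $\mathcal G_s$ are uniformly bounded, uniformly Lipschitz functionals on $C([-1,0];\R^d)$, then $\E_\bR\mathcal G_s(z_s+p)-\E_\bR\mathcal G_s(z_s)\to0$ as $s\to0$.

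\textup{(b)} If \eqref{match} fails, there is $\upsilon\in L^2(-2,-1)$ such that $y_0(\sigma)=\int_{-2}^{-1}\Psi_0(\sigma-r)\upsilon(r)\,dr$ takes its values in $U$, and $w=y_0(0)$ is a unit vector in a single space $E_j$.
\end{lemma}

\begin{proof}
(a) It suffices to treat $p=\eta^{[l]}$. There is $\upsilon\in L^2(0,T/2)$ with $y_\upsilon(T+t)=\eta(t)+O(t^{j_*+1})$. Indeed, a functional on $j_*$-jets that annihilates all such responses annihilates the columns of every translate of $\Phi$, by analyticity, and hence annihilates $\mathcal R$. The input $s^{l+1/2}\upsilon$ shifts $z_s$ by $p+O(s)$. By (F2), it changes $\bR$ by $O(\sqrt s)$.

(b) Suppose that $\eta(0)=0$ implies $\eta'(0)\in V_0$ for all $\eta\in\mathcal R$. Then $\eta'(0)$ is a linear function of $\eta(0)$ modulo $V_0$, which is \eqref{match}. So some $\eta\in\mathcal R$ has $a_0=0$ and $a_1\notin V_0$.

The least integer $l$ with $a_j\in V_{j+l}$ for all $j$ is then nonnegative, and $\eta^{[l]}$ is a nonzero element of $\mathcal N$. Let $w$ be its normalized leading coefficient. It lies in $U$ and in a single $E_j$. By differentiation, the constant function $w$ lies in $\mathcal P$. Choose $y_0\in\mathcal P_0$ with $y_0(0)=w$. Then $y_0-w\in\mathcal N$, so $y_0$ is $U$-valued. The annihilator argument in (a) shows that every element of $\mathcal P_0$ has the stated integral form.
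\end{proof}

\begin{lemma}[Averaging]\label{averaging}
Let $s_n\to0$, and let $g_n$ be uniformly bounded Borel functions on $[-1,0]\times\R^d$. Let deterministic continuous paths $y_n$ converge uniformly to a $U$-valued path $y$. Then, for every $\phi\in L^1$,
\[
\iint\phi(\sigma,\xi)\big[g_n(\sigma,z_{s_n}(\sigma)+y_n(\sigma)+\xi)-g_n(\sigma,z_{s_n}(\sigma)+\xi)\big]\,d\xi\,d\sigma\to0
\]
in $\bR$-probability.
\end{lemma}

\begin{proof}
We may take $g_n$ scalar with $|g_n|\le1$, and $\phi$ smooth with compact support. Write $z=z_{s_n}$. Up to a deterministic $o(1)$, the integral equals $I=\int_{-1}^0F_\sigma(z(\sigma))\,d\sigma$, where
\[
F_\sigma(a)=\int\psi_\sigma(\xi)g_n(\sigma,a+\xi)\,d\xi,\qquad\psi_\sigma(\xi)=\phi(\sigma,\xi-y(\sigma))-\phi(\sigma,\xi).
\]
The functions $F_\sigma$ are uniformly bounded and Lipschitz. The Fourier transform $\hat\psi_\sigma$ vanishes on $U^\perp$ and at infinity.

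Let $p$ be uniform on a unit ball of $\mathcal N$, and let $\gamma_{N,r}$ be the law of $Np(r)$. Put $H_{\sigma,r}=F_\sigma*\gamma_{N,r}$. The path $Np(\cdot-\sigma')$ lies in $\mathcal P$ and vanishes at $\sigma'$. By Lemma~\ref{algebra}(a) and dominated convergence,
\[
\E_\bR\big[F_\sigma(z(\sigma))F_{\sigma'}(z(\sigma'))\big]=\E_\bR\big[H_{\sigma,\sigma-\sigma'}(z(\sigma))F_{\sigma'}(z(\sigma'))\big]+o(1).
\]
Therefore
\begin{equation}\label{second}
\E_\bR I^2\le C\int_{-1}^0\Big(\int_{-1}^1\E_\bR|H_{\sigma,r}(z(\sigma))|^2dr\Big)^{1/2}d\sigma+o(1).
\end{equation}

For $|r|\le1$, the function $H_{\sigma,r}$ is a convolution of $g_n(\sigma,\cdot)$ with a kernel supported in a ball $B_L$, where $L$ depends on $N$. Evaluation at $\sigma$ maps $\mathcal P$ onto $\R^d$. So Lemma~\ref{algebra}(a) lets us replace $|H_{\sigma,r}(z(\sigma))|^2$ in \eqref{second} by its average over $z(\sigma)+B_L$. Apply Plancherel's theorem to $g_n(\sigma,\cdot)1_{z(\sigma)+B_{2L}}$. The inner integral in \eqref{second} is at most $2^d\alpha_N(\sigma)+o(1)$, where
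\[
\alpha_N(\sigma)=\sup_{\varpi\in\R^d}|\hat\psi_\sigma(\varpi)|^2\int_{-1}^1|\hat\gamma_{N,r}(\varpi)|^2dr .
\]

These numbers are uniformly bounded. We show that they tend to zero as $N\to\infty$. Take nearly maximizing frequencies $\varpi_N$. Along a subsequence tending to infinity or to a point of $U^\perp$, the first factor tends to zero. Along a subsequence tending to $\varpi\notin U^\perp$, the linear form $p\mapsto\varpi\cdot p(r)$ on $\mathcal N$ is nonzero for all but finitely many $r$. The second factor then tends to zero by the Riemann--Lebesgue lemma. Let $n\to\infty$ and then $N\to\infty$ in \eqref{second}.
\end{proof}

\subsection{Proof of Proposition~\ref{decay}}

Take $\upsilon$, $y_0$ and $w\in E_j$ from Lemma~\ref{algebra}(b). Suppose that $\omega_n\to\infty$ and $J(k_n)\le K$, while the closed loops $\bP_n$ satisfy
\[
|\E_ne^{i\omega_nw\cdot x(T)}|\ge c>0 .
\]
Put $\varepsilon=c/20$.

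\emph{Step 1: a shift that reverses the phase.} Choose $\Omega_0>0$ with $\pi\|\upsilon\|_{L^2}/\Omega_0\le\varepsilon$. Consider the lengths $s=2^l(\Omega_0/\omega_n)^{1/(j+1/2)}$, for $0\le l\le\lceil2K/\varepsilon^2\rceil$. The intervals $(T-2s,T-s)$ are disjoint. On one of them, $\E_n\int|k_n|^2dt\le\varepsilon^2$. Call the corresponding length $s_n$. Then $s_n\to0$, and along a subsequence $\Omega=\omega_ns_n^{j+1/2}\ge\Omega_0$ is constant.

On $(T-2s_n,T-s_n)$, consider the deterministic input
\[
\frac{\pi}{\Omega\sqrt{s_n}}\,\upsilon\Big(\frac{t-T}{s_n}\Big).
\]
Its $L^2$ norm is at most $\varepsilon$. It shifts $z=z_{s_n}$ by a path $y_n$ that converges uniformly to $\pi y_0/\Omega$. Switch the feedback off on this interval and use (F2). We obtain
\begin{equation}\label{invariant}
\|\mathrm{Law}_{\bP_n}(z+y_n)-\mathrm{Law}_{\bP_n}(z)\|\le3\varepsilon,\qquad e^{i\Omega w\cdot y_n(0)}\to-1 .
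\end{equation}

\emph{Step 2: the last interval.} Condition on $\F_{T-s_n}$ and rescale time. Then $D_{s_n}^{-1}x(T+s_n\sigma)=z(\sigma)+\xi(\sigma)$. Here $\xi$ is the closed-loop output on $[-1,0]$ for the kernel $\Psi_{s_n}$, zero initial state, and feedback
\[
\kappa_{n,z}(\sigma,\xi)=g_n(\sigma,z(\sigma)+\xi),\qquad g_n(\sigma,\xi)=\sqrt{s_n}\,k_n(T+s_n\sigma,D_{s_n}\xi).
\]
By uniqueness, its law depends on the past only through $z$. On a Borel set of full probability, let $e_n(z)$ be its expected energy and let $\chi_n(z)=\E e^{i\Omega w\cdot\xi(0)}$. Off that set put $e_n=\infty$ and $\chi_n=0$. The rescaling preserves energy, so $\E_ne_n(z)\le K$. Also
\[
\E_ne^{i\omega_nw\cdot x(T)}=\E_n\big[e^{i\Omega w\cdot z(0)}\chi_n(z)\big].
\]
Together with \eqref{invariant}, this gives
\[
2c\le\E_n|\chi_n(z)-\chi_n(z+y_n)|+3\varepsilon+o(1).
\]
Hence, for large $n$, with probability at least $c/2$,
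\begin{equation}\label{differ}
|\chi_n(z)-\chi_n(z+y_n)|\ge c/2 .
\end{equation}
By Markov's inequality and \eqref{invariant}, both $e_n(z)$ and $e_n(z+y_n)$ are at most $K/\varepsilon$ outside an event of probability at most $5\varepsilon=c/4$.

\emph{Step 3: the feedback cannot detect the shift.} Since $\KL(\bP_n\|\bR)\le K$, convergence in $\bR$-probability implies convergence in $\bP_n$-probability. Apply Lemma~\ref{averaging} to every truncation $[g_n]_N$ and to a countable dense set of test functions. A diagonal choice gives deterministic paths $z_n$ that satisfy \eqref{differ} and both energy bounds, and for which
\[
[\kappa_{n,z_n+y_n}]_N-[\kappa_{n,z_n}]_N\to0\quad\text{weak-}*\qquad(N=1,2,4,\dots).
\]
Along a subsequence, the truncations of these two feedback sequences have the same weak-$*$ limits. By Lemma~\ref{closure}, their closed loops converge to the same law. Thus $\chi_n(z_n)-\chi_n(z_n+y_n)\to0$, contradicting \eqref{differ}. \qed

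\subsection{Proof of Theorem~\ref{dich}}

Choose $\omega_n$ so that $\omega_{n+1}\ge2\omega_n$, $\varrho_n(\omega_n)\le4^{-n}$, and $|\hat f_0(\omega w)|\le4^{-n}$ for $|\omega|\ge\omega_n/2$. For small $\delta'>0$, put
\[
\psi(x)=Z^{-1}\Big(1+\delta'\sum_{n\ge1}2^{-n}\cos(\omega_nw\cdot x)\Big),
\]
where $Z$ normalizes $\psi f_0$. Then $\psi$ is continuous and $|\psi-1|\le\delta$. Every nonzero frequency $\omega_n\pm\omega_l$ has modulus at least $\omega_n/2$. Therefore
\[
Z\,\widehat{\psi f_0}(\omega_nw)=\delta'2^{-n-1}+O(4^{-n}).
\]
A feedback with $J(k)\le K$ reaching $\psi f_0$ would give $|\widehat{\psi f_0}(\omega_nw)|\le4^{-n}$ for all $n\ge K$. This is impossible.

For Gaussian $f_0$, the density $\psi f_0$ has finite entropy and second moment. The equivalence now follows from Theorem~\ref{matched}. \qed

\subsection{The cheapest memoryless feedback}

\begin{theorem}\label{opt}
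Suppose that Problem 2 has a solution with $J(k)<\infty$. Then it has one of least expected energy.

Suppose also that, for some $s$, the $2d$ rows of $\Phi(\cdot)$ and $\Phi(s+\cdot)$ are linearly independent functions. Then this least energy is strictly greater than the value of Problem 1, unless $\mu_f$ is a translate of the uncontrolled law of $x(T)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{closure} to a minimizing sequence. The terminal constraint passes to the weak limit, which proves existence.

The uncontrolled terminal density is bounded, so (F1) implies that $\mu_f$ has finite entropy. By (F1) and (F3), Problem 1 has the unique optimal law $\phi_0(x_0)\phi_f(x(T))\bR$. For $0<t<T$, its density on $\F_t$ is $\phi_0(x_0)\varphi(t,Z_t)>0$, where
\[
Z_t=M(T)x_0+\int_0^t\Phi(T-r)\,dY(r),\qquad\varphi(t,\cdot)=\phi_f*N(0,G_{T-t}).
\]
Its drift is $\Phi(T-t)^\top\nabla\log\varphi(t,Z_t)$.

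By analyticity, the independence hypothesis holds for all but isolated $s$. Hence, for almost every $t$, the pair $(x(t),Z_t)$ has a positive density on $\R^{2d}$. If the two minimal energies agree, the drift just displayed also equals $k(t,x(t))$ for some $k$. A function of $Z_t$ can then equal a function of $x(t)$ only if both are constant. So the input is deterministic, and it translates the uncontrolled terminal law.
\end{proof}

\section{Examples}

\begin{example}
The two ensembles of \cite{AC} are $A(\theta)=-\theta$, $B=1$, and
\[
A(\theta)=\begin{bmatrix}0&-\theta\\ \theta&0\end{bmatrix},\qquad B=I .
\]
In both, $\bar B$ is invertible. From every $\mu_0$, memoryless feedback therefore reaches every finite-entropy target with finite expected energy, and a cheapest such feedback exists.

In complex notation the kernels are $\int_0^1e^{c\theta t}d\theta$, with $c=-1$ and $c=i$. A linear relation between $\Phi$ and $\Phi(s+\cdot)$ forces $a+be^{c\theta s}=0$ on $[0,1]$. For $s\ne0$ this gives $a=b=0$. The strict inequality of Theorem~\ref{opt} thus applies to both.
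\end{example}

\begin{example}
For oscillators with uncertain stiffness, let
\[
A(\theta)=\begin{bmatrix}0&1\\-\theta&0\end{bmatrix},\qquad B=e_2 .
\]
The columns of $A(\theta)-A(0)$ lie in $\ran B$. So \eqref{match} and \eqref{match0} hold with $\hat A=A(0)$ for every $\mu_0$, although $\bar B$ has rank one.
\end{example}

\begin{example}
Keep the rotation ensemble of the first example, but take the single input $B=e_1$. Then
\[
m_0=e_1,\qquad m_1=e_2/2,\qquad m_2=-e_1/3,\qquad m_3=-e_2/4 .
\]
Condition \eqref{ctrl} holds. Condition \eqref{match} requires $\hat A_{21}=1/2$ for $j=0$ and $\hat A_{21}=3/4$ for $j=2$, so it fails. Every absolutely continuous target is still reached by memoryless feedback. However, some continuous densities with ratio to a Gaussian arbitrarily close to one require infinite expected energy without memory, although Problem 1 has finite value for them.
\end{example}

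\section{Conclusion and future work}

For an averaged controllable ensemble, the present value of the average suffices to reach every target that an adapted input of almost surely finite energy can reach. What memory changes is the expected energy. From a deterministic initial state, it enlarges the class of targets with finite expected energy exactly when the matching condition \eqref{match} fails.

Three questions remain open. We have not decided the finite-energy problem when \eqref{match} holds but a random initial state violates \eqref{match0}. When \eqref{match} fails, we do not know which regularity of the target is sufficient for finite expected energy, and Proposition~\ref{decay} gives no rate. Finally, the feedback in Theorem~\ref{general} uses very large gains, and Theorem~\ref{opt} is only an existence result. An algorithm for the cheapest memoryless feedback is still needed.

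\end{document}
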